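# When is an actuator optimal? The inverse problem for the worst-case control energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse of the actuator design problem for single-input linear systems with a positive definite system matrix. The eigenvalues are distinct and unknown, and vectors are written in the eigenbasis, ordered from the slowest mode to the fastest. On an infinite horizon, a unit vector $b$ minimizes the worst-case control energy of some such system if and only if all the alternating sums $b_k^2-b_{k-1}^2+\cdots\pm b_1^2$ are positive. We prove that $b$ then determines the eigenvalues up to a common factor. More generally, for any actuator with nonzero entries, we characterize the possible worst-case initial conditions and show that each of them determines the eigenvalues in the same sense. In particular, a symmetric Cauchy matrix with increasing positive nodes is determined by its smallest eigenvalue and the corresponding eigenvector. On a finite horizon, with eigenvalues of either sign allowed, exactly the same vectors occur, but uniqueness fails in dimension three.

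## 1. Introduction

Consider the single-input system

$$\dot x(t)=Ax(t)+bu(t),\qquad x(t)\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1<\dots<\lambda_n$ and $\|b\|=1$. If (1) is controllable, the least energy $\int_0^\infty u^2\,dt$ that brings an initial condition $x$ to the origin is $x^\top W(b)^{-1}x$, where

$$W(b):=\int_0^\infty e^{-At}bb^\top e^{-At}\,dt. \tag{2}$$

The largest eigenvalue of $W(b)^{-1}$ is the *worst-case energy*, and a corresponding unit eigenvector is a *worst-case initial condition*. An actuator $b$ is *optimal* if it minimizes the worst-case energy over the unit sphere. Uncontrollable actuators are assigned infinite energy.

Chen and Belabbas (2017) computed the optimal actuators. In the eigenbasis of $A$, the squares $b_i^2$ are proportional to the absolute row sums of the inverse of the Cauchy matrix $[1/(\lambda_i+\lambda_j)]$. They also showed that the products $x_ib_i$ alternate in sign when $x$ is a worst-case initial condition.

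**Problem formulation.** Their formula sends the $n-1$ ratios of the eigenvalues to the $n-1$ ratios of the weights $b_i^2$. Since the dimensions agree, two questions arise:

1. Which vectors are optimal actuators of some system?
2. Can two systems that differ by more than a change of time scale have the same optimal actuator?

We ask the same questions about the worst-case initial condition of an arbitrary actuator. The eigenvectors of $A$ must be regarded as given, since a rotation of $A$ moves its optimal actuator to any point of the sphere. We therefore take $A=\operatorname{diag}(\lambda)$ throughout.

The questions follow the pattern of Kalman (1964), who asked which feedback laws are optimal for some cost. Here the cost is fixed and the plant is unknown. Work on actuator design has addressed the forward problem; see Belabbas (2016) for average quadratic costs and Trélat and Zuazua (2026a) for worst-case energy on finite horizons. The closest inverse results that we know use different data. Pushnitski and Treil (2025) prove, in the general setting of positive Hankel operators, that the spectral measure of $W(b)$ at $b$ determines the spectral measure of $A$ at $b$. Trélat and Zuazua (2026b) recover a symmetric system, up to orthogonal equivalence, from the small-time expansions of all eigenvalues of its Gramian. Liesen and Luce (2016) recover the nodes of a Cauchy matrix from its entries. We use a single eigenpair of the Gramian, with $b$ known. To our knowledge, the two questions above have not been considered before.

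**Outline of contribution.** We answer both questions for every $n$. A unit vector $b$ is optimal for some system if and only if

$$b_k^2-b_{k-1}^2+\dots+(-1)^{k-1}b_1^2>0,\qquad k=1,\dots,n,$$

and the system is then unique up to time scale. For any $b$ with nonzero entries, a unit vector $x$ is a worst-case initial condition of some system if and only if the *partial sums* of $\sum_i x_ib_i$ are nonzero and alternate in sign. The system is again unique up to time scale. This sharpens the sign pattern of Chen and Belabbas to a necessary and sufficient condition.

The main step is uniqueness. The unknown eigenvalues form a critical point of a logarithmic potential with weights of both signs, and we prove that every such critical point is a nondegenerate local minimum. On a finite horizon, where the eigenvalues may have either sign, the two characterizations survive but uniqueness can fail.

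Section 2 states and proves the main result, Theorem 1. Section 3 treats finite horizons, and Section 4 is a summary. The Appendix contains the counterexample to finite-horizon uniqueness.

## 2. Solution of the inverse problem for symmetric, completely unstable systems

We write $\circ$ for the entrywise product, $|v|$ for the entrywise absolute value, $\mathbf 1$ for the vector of ones, and $e_k$ for the standard basis vectors. A vector is *positive* if all its entries are. Let

$$\mathcal C:=\{\lambda\in\mathbb R^n: 0<\lambda_1<\dots<\lambda_n\},\qquad \Psi:=\Big[\frac1{\lambda_i+\lambda_j}\Big]_{ij},\qquad \sigma_*:=\operatorname{diag}\big((-1)^i\big).$$

Then $\Psi$ is positive definite and $W(b)=\operatorname{diag}(b)\Psi\operatorname{diag}(b)$. For a positive vector $h$, define

$$F_h(\lambda):=P(\lambda)h,\qquad P(\lambda):=\sigma_*\Psi(\lambda)^{-1}\sigma_*. \tag{3}$$

**Definition 1 (Alternating cone).** For $w\in\mathbb R^n$, let $\tau_k(w):=\sum_{i\le k}(-1)^{k-i}w_i$. The *alternating cone* is

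$$\mathcal K:=\{w\in\mathbb R^n:\tau_k(w)>0\ \text{ for } k=1,\dots,n\}.$$

With $\tau_0:=0$ we have $w_k=\tau_{k-1}+\tau_k$. Thus $\mathcal K$ is an open convex cone of positive vectors.

**Theorem 1.** *The following hold on the infinite horizon.*

1. *For every positive $h$, the map $F_h$ is a real-analytic diffeomorphism from $\mathcal C$ onto $\mathcal K$.*
2. *A unit vector $b$ is an optimal actuator for some $\lambda\in\mathcal C$ if and only if $b\circ b\in\mathcal K$.*
3. *Let $b$ be a unit vector with no zero entry. A unit vector $x$ is a worst-case initial condition for $b$ and some $\lambda\in\mathcal C$ if and only if the sums*
$$x_1b_1,\quad x_1b_1+x_2b_2,\quad\dots,\quad x_1b_1+\dots+x_nb_n$$
*are nonzero and alternate in sign.*
4. *If the condition in item 2 or item 3 holds, then for every $\eta>0$ exactly one such $\lambda$ has worst-case energy $\eta$. It is proportional to $\eta$ and depends analytically on $b$, respectively on $(x,b)$.*

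For example, $\lambda=(1,2,3)$ gives $F_{\mathbf 1}(\lambda)=(492,1860,1500)$, whose alternating sums are $492$, $1368$ and $132$. The optimal weights are $b\circ b=(41,155,125)/321$. By the theorem, they are optimal only for the multiples of $\operatorname{diag}(1,2,3)$. Taking $b$ proportional to $\mathbf 1$ in items 3 and 4 gives the statement about Cauchy matrices in the abstract.

We record two consequences.

**Corollary 1.** *As $\lambda$ ranges over $\mathcal C$, the optimal weights $b\circ b$ fill the relative interior of the simplex with vertices*

$$\tfrac12(e_1+e_2),\quad\dots,\quad\tfrac12(e_{n-1}+e_n),\quad e_n .$$

*This simplex occupies the fraction $2^{1-n}$ of the probability simplex. In particular, an optimal actuator has $b_k^2<1/2$ for all $k<n$, and the uniform actuator is never optimal.*

The second consequence covers the case where the order of the modes is also unknown.

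**Corollary 2.** *Let $b$ be a unit vector such that no nontrivial combination of the $b_i^2$ with coefficients in $\{-1,0,1\}$ vanishes. Let $N(b)$ count, up to scaling, the diagonal matrices with distinct positive diagonal entries, in any order, for which $b$ is optimal on the infinite horizon. Then*

$$1\le N(b)\le \frac{n!}{4^m}\binom{2m}{m},\qquad m=\lfloor n/2\rfloor ,$$

*and both bounds are attained.*

Subsection 2.1 reduces the inverse problems to the equation $F_h(\lambda)=w$ and shows that $F_h$ takes values in $\mathcal K$. Subsection 2.2 shows that its derivative is invertible. Subsection 2.3 shows that it is proper and completes the proofs.

Some of these steps hold on every horizon, and we prove them in that generality for use in Section 3. For $0<T<\infty$, let $\mathcal C_T$ be the set of all real $\lambda$ with $\lambda_1<\dots<\lambda_n$, and let

$$\Psi_T:=\Big[\int_0^Te^{-(\lambda_i+\lambda_j)t}\,dt\Big]_{ij}.$$

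Replacing $\Psi$ by $\Psi_T$ defines $W_T$, $P_T$ and $F_{h,T}$. The least energy that brings $x$ to the origin at time $T$ is $x^\top W_T(b)^{-1}x$. The subscript $T=\infty$ refers to the objects already defined.

### 2.1 Sign patterns of partial sums

**Proposition 1.** *Let $T\in(0,\infty]$ and $\lambda\in\mathcal C_T$, and let $x,b$ be unit vectors.*

1. *Every column of $P_T(\lambda)$ lies in $\mathcal K$. Hence $F_{h,T}(\lambda)\in\mathcal K$ for every positive $h$.*
2. *Suppose that $b$ has no zero entry. Then $x$ is a worst-case initial condition with energy $\eta$ if and only if the products $x_ib_i$ are nonzero and alternate in sign, and*
$$F_{h,T}(\lambda)=\eta\,|x\circ b|\qquad\text{for } h_i:=|x_i/b_i|. \tag{4}$$
3. *The actuator $b$ is optimal with energy $\eta$ if and only if $F_{\mathbf 1,T}(\lambda)=\eta\,b\circ b$.*

For $T=\infty$, item 3 and the Perron–Frobenius argument behind item 2 are due to Chen and Belabbas (2017). Item 1 rests on a classical rule of Laguerre; see Pólya and Szegő (1976, Part V).

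**Lemma 1.** *Let $g$ be piecewise continuous on an interval, not almost everywhere zero, with exactly $m$ changes of sign. Then $\int g(t)e^{-st}\,dt$ vanishes for at most $m$ real values of $s$ at which it converges absolutely.*

*Proof.* Suppose that it vanishes at distinct points $s_0,\dots,s_m$, and that $g$ changes sign at $t_1,\dots,t_m$. Some nonzero linear combination $p$ of the functions $e^{-s_jt}$ vanishes at $t_1,\dots,t_m$. By Rolle's theorem, $p$ has at most $m$ real zeros counted with multiplicity, so it changes sign at these points and has no other zeros. Then $gp$ has constant sign and integral zero, which is impossible. ∎

*Proof of Proposition 1.* Fix $k$, and let $q:=\Psi_T^{-1}e_k$ and $u(t):=\sum_jq_je^{-\lambda_jt}$. Then $\int_0^Tu(t)e^{-\lambda_it}\,dt=0$ for the $n-1$ indices $i\ne k$. By Lemma 1, $u$ has at least $n-1$ zeros in $(0,T)$. For $t>0$,

$$u(t)=t\int_{\lambda_1}^\infty G(\mu)e^{-\mu t}\,d\mu,\qquad G(\mu):=\sum_{j:\,\lambda_j\le\mu}q_j .$$

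By Lemma 1 again, $G$ changes sign at least $n-1$ times. Its successive values are the $n$ partial sums $s_j:=q_1+\dots+q_j$, so these are nonzero and alternate in sign. It follows that $q_j=s_j-s_{j-1}$ has the sign of $s_j$, where $s_0:=0$. Since $q_k=(\Psi_T^{-1})_{kk}>0$, we obtain

$$\tau_j(P_Te_k)=(-1)^{j+k}s_j>0\qquad\text{for all } j.$$

This proves item 1. In particular, $P_T$ has positive entries.

For item 2, let $S:=\operatorname{diag}((-1)^i\operatorname{sgn}b_i)$ and $D:=\operatorname{diag}(|b|)$. Then

$$W_T(b)^{-1}=S\,D^{-1}P_TD^{-1}S .$$

By the Perron–Frobenius theorem, $x$ is an eigenvector for the largest eigenvalue $\eta$ exactly when $Sx$ or $-Sx$ is positive and $D^{-1}P_TD^{-1}|x|=\eta|x|$. These are the stated conditions.

For item 3, let $\phi:=\mathbf 1^\top P_T\mathbf 1$. Every unit vector $b$ with no zero entry satisfies

$$(\sigma_*b)^\top W_T(b)^{-1}(\sigma_*b)=\phi .$$

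Its worst-case energy is therefore at least $\phi$, with equality exactly when $\sigma_*b$ is a worst-case initial condition. By item 2, this means $P_T\mathbf 1=\eta\,b\circ b$ for some $\eta$, and summing the entries gives $\eta=\phi$. Such a $b$ exists because $P_T\mathbf 1$ is positive. ∎

### 2.2 A potential function and its Hessian

In this subsection $T=\infty$. For positive $w$ and $q:=\sigma_*w$, the equation $F_h(\lambda)=w$ reads

$$\sum_j\frac{q_j}{\lambda_i+\lambda_j}=(-1)^ih_i,\qquad i=1,\dots,n. \tag{5}$$

Its solutions are the critical points in $\mathcal C$ of the potential

$$\mathcal E(\lambda):=\sum_iw_ih_i\lambda_i-\frac12\sum_{i,j}q_iq_j\log(\lambda_i+\lambda_j).$$

The Hessian of $\mathcal E$ in the direction $y\in\mathbb R^n$ is $\frac12q^\top Yq$, where

$$Y_{ij}:=\Big(\frac{y_i+y_j}{\lambda_i+\lambda_j}\Big)^2 .$$

Equations similar to (5), with positive weights, arise for maximum entropy distributions on graphs (Hillar and Wibisono, 2013; Sanyal, Sturmfels and Vinzant, 2013). There the potential is convex, which gives uniqueness. Here the weights $q_iq_j$ have both signs, so that argument does not apply. We show that the Hessian is nevertheless positive definite at every critical point.

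**Proposition 2.** *Let $\lambda\in\mathcal C$, let $h$ be positive, and let $q=\Psi^{-1}\sigma_*h$. Then $q^\top Yq>0$ for every $y\ne0$. Consequently, the derivative $DF_h(\lambda)$ is invertible.*

We first recall the inverse of a Cauchy matrix (Schechter, 1959) in a convenient form. Define

$$r_i:=2\lambda_i\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},\qquad p^k_i:=\frac{r_i}{\lambda_i+\lambda_k}.$$

The sign of $r_i$ is $(-1)^{n-i}$.

**Lemma 2.** *For every $k$,*

$$\Psi p^k=\frac{e_k}{r_k},\qquad \mathbf 1^\top p^k=1,\qquad p^k_i\sum_j\Psi_{ij}^2\,p_j^k=-\frac1{\lambda_i^2-\lambda_k^2}\quad(i\ne k). \tag{6}$$

*In particular, $(\Psi^{-1})_{ij}=r_ir_j\Psi_{ij}$.*

*Proof.* The function $\Theta(s):=\prod_j(s-\lambda_j)/(s+\lambda_j)$ has residue $-r_j$ at $-\lambda_j$, and $\Theta'(\lambda_i)=1/r_i$. Partial fractions give

$$\frac{\Theta(s)}{s-\lambda_k}=\sum_j\frac{p_j^k}{s+\lambda_j}.$$

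The first identity follows by setting $s=\lambda_i$. The second follows by multiplying by $s$ and letting $s\to\infty$. The third follows by differentiating at $s=\lambda_i$. ∎

Fix $y\ne0$ and let $Q_{kl}:=(p^k)^\top Yp^l$. We will prove that all these numbers are positive. For $k=l$ we use the inequality of Fiedler (1961), which states that a positive definite matrix $M$ satisfies

$$\zeta^\top(M\circ M^{-1})\zeta\ge\|\zeta\|^2\qquad\text{for all real }\zeta. \tag{7}$$

Indeed, the left side is the squared Frobenius norm of $M^{1/2}\operatorname{diag}(\zeta)M^{-1/2}$, whose eigenvalues are the $\zeta_i$.

**Lemma 3.** *For every $k$, we have $Q_{kk}>0$.*

*Proof.* Write $p:=p^k$ and $y=c\lambda+z$, where $c:=y_k/\lambda_k$, so that $z_k=0$. Then

$$Y_{ij}=c^2+2c(z_i+z_j)\Psi_{ij}+(z_i+z_j)^2\Psi_{ij}^2 .$$

By (6), the first term contributes $c^2$ to $Q_{kk}$. The second contributes $4c\sum_ip_iz_i(\Psi p)_i$, which is zero because $\Psi p$ is a multiple of $e_k$. Expanding the third term and using (6) again, we get

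$$Q_{kk}=c^2+2\sum_{i,j\ne k}p_iz_i\,\Psi_{ij}^2\,p_jz_j-2\sum_{i\ne k}\frac{z_i^2}{\lambda_i^2-\lambda_k^2}. \tag{8}$$

Let $M$ be the matrix $\Psi$ with row and column $k$ deleted. Let $\tilde r_i$ be the numbers $r_i$ formed from the remaining $n-1$ nodes, so that

$$r_i=\tilde r_i\,\frac{\lambda_i+\lambda_k}{\lambda_i-\lambda_k}\qquad(i\neq k).$$

With $\zeta_i:=z_i/(\lambda_i-\lambda_k)$, this gives $p_iz_i=\tilde r_i\zeta_i$. By Lemma 2 applied to $M$, the double sum in (8) equals $\zeta^\top(M\circ M^{-1})\zeta$. Hence (7) yields

$$Q_{kk}\ge c^2+2\sum_{i\ne k}\Big(1-\frac{\lambda_i-\lambda_k}{\lambda_i+\lambda_k}\Big)\zeta_i^2=c^2+\sum_{i\ne k}\frac{4\lambda_k}{\lambda_i+\lambda_k}\,\zeta_i^2 .$$

The right side vanishes only if $y=0$. ∎

**Lemma 4.** *For $k<l$, we have $(\lambda_k+\lambda_l)Q_{kl}\ge\lambda_kQ_{kk}+\lambda_lQ_{ll}$.*

*Proof.* Let $d:=p^k-p^l$. From $(\lambda_i+\lambda_k)p_i^k=(\lambda_i+\lambda_l)p_i^l$ we obtain $\lambda_id_i=\lambda_lp_i^l-\lambda_kp_i^k$. Therefore

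$$(\lambda_i+\lambda_j)d_id_j=(\lambda_k+\lambda_l)(p_i^kp_j^l+p_i^lp_j^k)-2\lambda_kp_i^kp_j^k-2\lambda_lp_i^lp_j^l .$$

Multiplying by $Y_{ij}/2$ and summing gives

$$(\lambda_k+\lambda_l)Q_{kl}-\lambda_kQ_{kk}-\lambda_lQ_{ll}=R(y),\qquad R(y):=\frac12\sum_{i,j}d_id_j\frac{(y_i+y_j)^2}{\lambda_i+\lambda_j}.$$

Replacing $y$ by $y+c\lambda$ changes the last fraction by $2c(y_i+y_j)+c^2(\lambda_i+\lambda_j)$. This does not change $R$, because $\mathbf 1^\top d=0$ by (6). To prove $R(y)\ge0$, we may thus assume that $y_l=0$. Since $\Psi d=e_k/r_k-e_l/r_l$,

$$
\begin{aligned}
R(y)&=(d\circ y)^\top\Psi(d\circ y)+\sum_iy_i^2d_i(\Psi d)_i\\
&=(d\circ y)^\top\Psi(d\circ y)+y_k^2\Big(\frac1{2\lambda_k}-\frac1{\lambda_k+\lambda_l}\Big).
\end{aligned}
$$

Both terms are nonnegative. ∎

*Proof of Proposition 2.* By Lemma 2 and the signs of the $r_k$,

$$q=\sum_k(-1)^kh_kr_kp^k=(-1)^n\sum_kh_k|r_k|\,p^k .$$

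Lemmas 3 and 4 show that every $Q_{kl}$ is positive. Hence

$$q^\top Yq=\sum_{k,l}h_kh_l|r_kr_l|\,Q_{kl}>0 .$$

Now differentiate $\Psi q=\sigma_*h$ with respect to $\lambda$ in the direction $y$, with $h$ fixed. The derivative $\dot q=\sigma_*DF_h(\lambda)y$ satisfies

$$(\Psi\dot q)_i=\sum_j(y_i+y_j)\Psi_{ij}^2\,q_j .$$

Multiplying by $q_iy_i$, summing and symmetrizing gives $(q\circ y)^\top\Psi\dot q=\frac12q^\top Yq>0$. Thus $\dot q\ne0$ whenever $y\ne0$. ∎

### 2.3 Analysis and proof of Theorem 1

It remains to control $F_h$ near the boundary of its domain.

**Proposition 3.** *Fix a positive $h$. Let $T_\nu\to T$ in $(0,\infty]$ and $\lambda^\nu\in\mathcal C_{T_\nu}$, and suppose that $w^\nu:=F_{h,T_\nu}(\lambda^\nu)$ converges to some $w\in\mathcal K$. Then a subsequence of $\lambda^\nu$ converges to a point $\lambda\in\mathcal C_T$ with $F_{h,T}(\lambda)=w$. In particular, each map $F_{h,T}:\mathcal C_T\to\mathcal K$ is proper.*

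*Proof.* Let $q^\nu:=\sigma_*w^\nu$, $q:=\sigma_*w$ and $u_\nu(t):=\sum_jq_j^\nu e^{-\lambda_j^\nu t}$. For some constant $C$,

$$\int_0^{T_\nu}u_\nu(t)e^{-\lambda_i^\nu t}\,dt=(-1)^ih_i,\qquad \int_0^{T_\nu}u_\nu(t)^2\,dt=h^\top w^\nu\le C. \tag{9}$$

If $\lambda_n^\nu>0$, the Cauchy–Schwarz inequality gives $h_n^2\le C/(2\lambda_n^\nu)$. So the eigenvalues are bounded above.

Pass to a subsequence along which $\lambda_1^\nu\to\ell\in[-\infty,\infty)$ and $\lambda_j^\nu-\lambda_1^\nu\to\delta_j\in[0,\infty]$ for each $j$. For every $t>0$,

$$e^{\lambda_1^\nu t}u_\nu(t)\longrightarrow g(t):=\sum_{j:\,\delta_j<\infty}q_je^{-\delta_jt}.$$

Let $k$ be the largest index with $\delta_k=0$. As $t\to\infty$, the function $g$ tends to $q_1+\dots+q_k=(-1)^k\tau_k(w)$, which is nonzero. In particular, $g$ has finitely many zeros. Fatou's lemma and (9) give

$$\int_0^Te^{-2\ell t}g(t)^2\,dt\le C .$$

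This excludes $\ell=-\infty$. When $T=\infty$, it also excludes $\ell\le0$.

Hence $\lambda^\nu$ converges to some $\lambda$ with $\lambda_1\le\dots\le\lambda_n$, and $\lambda_1>0$ if $T=\infty$. In the limit, $\Psi_T(\lambda)q=\sigma_*h$. If $\lambda_i=\lambda_{i+1}$, then entries $i$ and $i+1$ of the left side are equal, whereas those of the right side have opposite signs. Thus $\lambda\in\mathcal C_T$. ∎

*Proof of Theorem 1.* By Propositions 1, 2 and 3, the map $F_h:\mathcal C\to\mathcal K$ is a proper local diffeomorphism. Both sets are open simplicial cones, hence diffeomorphic to $\mathbb R^n$. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^n$ is a diffeomorphism (Gordon, 1972). Since $F_h$ is rational, its inverse is analytic. This proves item 1.

Item 2 follows from item 1 with $h=\mathbf 1$ and from Proposition 1(3).

The partial sums of $x\circ b$ are nonzero and alternate in sign exactly when the entries of $x\circ b$ do so and $|x\circ b|\in\mathcal K$. Item 3 therefore follows from item 1 and Proposition 1(2).

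In these two cases, the spectrum with energy $\eta$ is $F_{\mathbf 1}^{-1}(\eta\,b\circ b)$ and $F_h^{-1}(\eta|x\circ b|)$ respectively, with $h$ as in (4). It is proportional to $\eta$ because $F_h(c\lambda)=cF_h(\lambda)$ for $c>0$. Analytic dependence on the data follows from the implicit function theorem, applied to $P(\lambda)h=w$. ∎

*Proof of Corollary 1.* Every $w$ satisfies

$$w=\sum_{k<n}\tau_k(w)(e_k+e_{k+1})+\tau_n(w)e_n .$$

This identifies the simplex. The matrix of its vertices is triangular with determinant $2^{1-n}$, which is the ratio of volumes. For $k<n$, the $k$-th coordinate is at most $1/2$ at every vertex and is zero at $e_n$. Finally, $\tau_2(\mathbf 1)=0$. ∎

*Proof of Corollary 2.* By Theorem 1, $N(b)$ is the number of orderings $w$ of the weights $b_i^2$ that lie in $\mathcal K$. The increasing ordering is one of them.

Choose an ordering uniformly at random and let $X_j:=w_{2j}-w_{2j-1}$ for $j\le m$. The law of $(X_1,\dots,X_m)$ is invariant under permutations and sign changes, and no nonempty signed subsum vanishes. Under these conditions, all the partial sums are positive with probability $4^{-m}\binom{2m}m$ (Sparre Andersen, 1949, 1953). Since $\tau_{2j}=X_1+\dots+X_j$, this gives the upper bound. If the weights are close enough to one another, the remaining conditions $\tau_{2j+1}=w_{2j+1}-\tau_{2j}>0$ hold for every ordering, and the bound is attained.

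Suppose instead that each weight exceeds the sum of all smaller ones. Every $w\in\mathcal K$ has $w_k<w_{k-1}+w_{k+1}$ for $k<n$, where $w_0:=0$. So the largest weight must come last. Deleting it and repeating shows that $N(b)=1$. ∎

**Remark 1 (Computing the system).** For $w\in\mathcal K$, consider the Newton flow

$$\dot\lambda=DF_h(\lambda)^{-1}\big(w-F_h(\lambda)\big).$$

Along it, $F_h(\lambda(t))=w+e^{-t}\big(F_h(\lambda(0))-w\big)$, which stays on a compact segment in the convex set $\mathcal K$. By Theorem 1, the flow exists for all $t\ge0$ and converges to $F_h^{-1}(w)$ from every starting point in $\mathcal C$.

**Remark 2 (Other eigenvectors).** An arbitrary eigenpair of $W(b)$ need not determine $\lambda$. Let

$$f(s):=\frac{s-2}{(s+1)(s+3)}=\frac{-3/2}{s+1}+\frac{5/2}{s+3}.$$

Then $f(1)=-\frac18$, $f(3)=\frac1{24}$ and $f(5)=f(7)=\frac1{16}$. So both $\lambda=(1,3,5)$ and $\lambda=(1,3,7)$ solve $\Psi(\lambda)q=g$, where $q=(-\frac32,\frac52,0)$ and $g=(-\frac18,\frac1{24},\frac1{16})$. At both points the Jacobian in $\lambda$ is block triangular. It is invertible by Proposition 2 with $n=2$ and because $f'(5)f'(7)\ne0$.

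Both solutions therefore persist for small $q_3>0$. With $b_i:=\sqrt{q_i/g_i}$ and $x_i:=q_i/b_i$, both systems satisfy $W(b)x=x$, and normalizing $b$ rescales their Gramians equally. The signs of $x\circ b$ are neither constant nor alternating, so $x$ belongs to the middle eigenvalue.

## 3. The inverse problem on a finite horizon

**Theorem 2.** *Let $0<T<\infty$, and let $\lambda$ range over $\mathcal C_T$, so that eigenvalues of either sign are allowed.*

1. *The characterizations in items 2 and 3 of Theorem 1 remain valid. Each vector $b$, or pair $(x,b)$, satisfying them occurs with every worst-case energy $\eta>0$.*
2. *For each such vector or pair there is a constant $T_0$, depending only on it, with the following property. If $\eta T\ge T_0$, exactly one $\lambda\in\mathcal C_T$ realizes it with energy $\eta$, and this $\lambda$ is positive.*
3. *For $n=3$, there are two distinct spectra in $\mathcal C_T$ with the same optimal actuators and the same optimal energy.*

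*Proof.* Necessity in item 1 follows from Proposition 1. For sufficiency, fix a positive $h$ and $w\in\mathcal K$, and let $\lambda^*:=F_h^{-1}(w)$.

As $T\to\infty$, the maps $F_{h,T}$ converge to $F_h$, together with their derivatives, uniformly on compact subsets of $\mathcal C$. Since $DF_h(\lambda^*)$ is invertible, there is a closed ball $U\subset\mathcal C$ centered at $\lambda^*$ such that, for all large $T$, the map

$$\lambda\longmapsto\lambda-DF_h(\lambda^*)^{-1}\big(F_{h,T}(\lambda)-w\big)$$

is a contraction of $U$ into itself. The equation $F_{h,T}(\lambda)=w$ then has exactly one solution in $U$, and the derivative of $F_{h,T}$ is invertible there. By Proposition 3 and Theorem 1, it has no solution outside $U$ once $T$ is large enough, say for $T\ge T_0$.

The map $F_{h,T_0}:\mathcal C_{T_0}\to\mathcal K$ is a proper smooth map between connected open subsets of $\mathbb R^n$. For such a map, the signed number of preimages of a regular value does not depend on the value (Outerelo and Ruiz, 2009). At $w$ this number is $\pm1$, so the map is onto.

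A change of time variable gives

$$F_{h,T}(c\lambda)=c\,F_{h,cT}(\lambda),\qquad c>0. \tag{10}$$

Since $\mathcal K$ is a cone, (10) shows that $F_{h,T}$ is onto for every $T$. With Proposition 1, this proves item 1.

By (10), the equation $F_{h,T}(\lambda)=\eta w$ is equivalent to $F_{h,\eta T}(\lambda/\eta)=w$. Taking $w=b\circ b$ or $w=|x\circ b|$, with the corresponding $h$, proves item 2. Item 3 is proved in the Appendix. ∎

## 4. Summary

For positive definite systems with distinct eigenvalues and given ordered modes, we have solved the inverse of the worst-case actuator design problem on the infinite horizon. The optimal weights fill an explicit open simplex, and each of its points comes from exactly one system up to time scale. The worst-case initial condition of any actuator with nonzero entries likewise determines the system, and the only constraint on it is that the partial sums of $x\circ b$ alternate.

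On a finite horizon the same vectors occur, but two systems can share both their optimal actuators and their optimal energy. Our example has negative eigenvalues. We do not know whether finite-horizon uniqueness holds among positive definite systems at every energy.

## Appendix

We prove item 3 of Theorem 2. By (10), we may take $T=1$. By Proposition 1, it suffices to show that $F_{\mathbf 1,1}$ is not injective. Let

$$\lambda=(-L,\,-L+\varepsilon,\,\mu),\qquad w:=F_{\mathbf 1,1}(\lambda),$$

where $\mu$ stays in a compact set, $L$ is large and $\varepsilon>0$ is small. Inner products are taken in $L^2(0,1)$.

We first let $\varepsilon\to0$. The function $u:=\sum_j(-1)^jw_je^{-\lambda_jt}$ can be written as

$$u=(w_2-w_1)\,e^{Lt}+\varepsilon w_2\,\frac{e^{(L-\varepsilon)t}-e^{Lt}}{\varepsilon}-w_3\,e^{-\mu t}.$$

Its inner products with the three functions in this expansion are $-1$, $2/\varepsilon$ and $-1$. These functions converge to $e^{Lt}$, $-te^{Lt}$ and $e^{-\mu t}$, which are linearly independent. Hence, locally uniformly in $(L,\mu)$,

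$$\frac\varepsilon2\,\big(w_2-w_1,\ \varepsilon w_2,\ -w_3\big)\longrightarrow(\alpha,\beta,\gamma), \tag{11}$$

where $v:=(\alpha-\beta t)e^{Lt}+\gamma e^{-\mu t}$ is determined by

$$\langle v,e^{Lt}\rangle=0,\qquad\langle v,(1-t)e^{Lt}\rangle=1,\qquad\langle v,e^{-\mu t}\rangle=0. \tag{12}$$

We next let $L\to\infty$. Define $a_1,a_2,a_3$ by

$$\alpha-\beta=L^2e^{-2L}a_1,\qquad\beta=L^3e^{-2L}a_2,\qquad\gamma=Le^{-L}a_3 .$$

In the variable $\theta:=L(1-t)$,

$$v=L^2e^{-L}\big[(a_1+a_2\theta)e^{-\theta}+L^{-1}a_3e^{-\mu t}\big].$$

After rescaling the first and third equations, (12) is a linear system for $(a_1,a_2,a_3)$ whose coefficients converge, locally uniformly in $\mu$, to those of

$$\frac{a_1}2+\frac{a_2}4=0,\qquad\frac{a_1}4+\frac{a_2}4=1,\qquad e^{-\mu}(a_1+a_2)+a_3\int_0^1e^{-2\mu t}\,dt=0 .$$

The limit system is nonsingular, with solution $(-4,\ 8,\ -4\mu/\sinh\mu)$. Therefore

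$$\alpha\sim\beta\sim8L^3e^{-2L},\qquad\gamma\sim-4Le^{-L}\frac{\mu}{\sinh\mu}. \tag{13}$$

Now put $\varepsilon=\varepsilon_0e^\rho$ and $L=L_0+s$, and define

$$H(\rho,s,\mu):=\Big(\frac{\varepsilon_0(w_2-w_1)}{16L_0^3e^{-2L_0}},\ \frac{\varepsilon_0^2w_2}{16L_0^3e^{-2L_0}},\ \frac{\varepsilon_0w_3}{8L_0e^{-L_0}}\Big).$$

By (11) and (13), choosing $L_0$ large and then $\varepsilon_0$ small makes $H$ arbitrarily close, on any fixed compact set, to

$$H_\infty(\rho,s,\mu):=\Big(e^{-\rho-2s},\ e^{-2\rho-2s},\ e^{-\rho-s}\frac{\mu}{\sinh\mu}\Big).$$

The map $H_\infty$ takes the same value at $(0,0,1)$ and $(0,0,-1)$, and it is a local diffeomorphism at both points. Choose small disjoint closed balls around them. The Brouwer degree is unchanged by small uniform perturbations, so for suitable $L_0$ and $\varepsilon_0$ the map $H$ takes that value in each ball.

Distinct triples $(\rho,s,\mu)$ give distinct spectra, and $H$ is an invertible linear function of $w$. We have thus found two spectra with the same value of $F_{\mathbf 1,1}$. ∎

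## References

Belabbas, M.-A. (2016). Geometric methods for optimal sensor design. *Proc. R. Soc. A*, 472. arXiv:1503.05968.

Chen, X. and Belabbas, M.-A. (2017). Optimal actuator design for minimizing the worst-case control energy. *IFAC-PapersOnLine*, 50(1), 9991–9996. arXiv:1610.08885.

Fiedler, M. (1961). Über eine Ungleichung für positiv definite Matrizen. *Math. Nachr.*, 23, 197–199.

Gordon, W. B. (1972). On the diffeomorphisms of Euclidean space. *Amer. Math. Monthly*, 79, 755–759.

Hillar, C. and Wibisono, A. (2013). Maximum entropy distributions on graphs. arXiv:1301.3321.

Kalman, R. E. (1964). When is a linear control system optimal? *J. Basic Eng.*, 86, 51–60.

Liesen, J. and Luce, R. (2016). Fast recovery and approximation of hidden Cauchy structure. *Linear Algebra Appl.*, 493. arXiv:1412.2681.

Outerelo, E. and Ruiz, J. M. (2009). *Mapping Degree Theory*. American Mathematical Society.

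Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Pushnitski, A. and Treil, S. (2025). Inverse spectral problems for positive Hankel operators. arXiv:2503.22189.

Sanyal, R., Sturmfels, B. and Vinzant, C. (2013). The entropic discriminant. *Adv. Math.*, 244, 678–707.

Schechter, S. (1959). On the inversion of certain matrices. *Math. Tables Aids Comput.*, 13, 73–77.

Sparre Andersen, E. (1949). On the number of positive sums of random variables. *Skand. Aktuarietidskr.*, 32, 27–36.

Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. *Math. Scand.*, 1, 263–285.

Trélat, E. and Zuazua, E. (2026a). Optimal actuator design across ranks and control horizons. arXiv:2609.37081.

Trélat, E. and Zuazua, E. (2026b). Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077.
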